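# The exactness threshold of a continuous relaxation of the constrained $\ell_2-\ell_0$ problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Bechensteen, Blanc-Féraud and Aubert relax $k$-sparse least squares by replacing the constraint with a continuous penalty $Q$. They show that a minimizer of the relaxation solves the initial problem provided that it is $k$-sparse. We determine when this proviso can be removed. For every matrix $A$ we give an explicit number $\gamma_k(A)$ such that the penalty $\gamma Q$ is exact for all data if and only if $\gamma>\gamma_k(A)$. For normalized columns this number is at most $2$, whereas the known sufficient condition is $\gamma>\|A\|^2$. It can be smaller than $1$, and the unweighted relaxation is then exact. For normalized Gaussian $M\times N$ matrices, in a range that includes $M$ proportional to $N$, exactness of the unweighted relaxation has a sharp transition at $k=(12/\pi)^{1/3}N^{2/3}(M\log N)^{1/6}$. We also give a rounding algorithm and treat the non-negative problem of single-molecule localization microscopy.

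**Keywords** $\ell_0$ constraint · exact relaxation · quadratic envelope · local minimizers · phase transition

## 1 Introduction

The subject of this paper is the constrained $\ell_2-\ell_0$ problem

$$\min_{x\in\mathbb R^N}\ \frac12\|Ax-d\|^2\quad\text{subject to}\quad\|x\|_0\le k,\tag{1}$$

where $A\in\mathbb R^{M\times N}$, $d\in\mathbb R^M$, $1\le k<N$, and $\|x\|_0$ counts the non-zero entries of $x$. Let $G_k(x)$ equal $\frac12\|Ax-d\|^2$ if $x$ is $k$-sparse, that is $\|x\|_0\le k$, and $+\infty$ otherwise. Bechensteen, Blanc-Féraud and Aubert [4] replace the constraint by the continuous penalty

$$Q(x)=\sup_{y\in\mathbb R^N}\Big(\langle x,y\rangle-\frac12\sum_{i=1}^k(y_i^\downarrow)^2\Big)-\frac12\|x\|^2,\tag{2}$$

where $y^\downarrow$ is $y$ sorted by decreasing magnitude. Their relaxation $G_Q$ is the case $\gamma=1$ of

$$G_{\gamma Q}(x)=\frac12\|Ax-d\|^2+\gamma Q(x),\qquad\gamma>0.\tag{3}$$

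Their main result [4, Theorem 2] states that a local (respectively global) minimizer of $G_Q$ *which is $k$-sparse* is a local (respectively global) minimizer of $G_k$. They also give an example where the minimizer is not $k$-sparse.

Given $A$ and $k$, we call $G_{\gamma Q}$ *exact* if, for every $d$, it has the same global minimizers as $G_k$ and each of its local minimizers is a local minimizer of $G_k$. Minimizers of $G_k$ are understood to be feasible. Our aim is to find all $(A,k,\gamma)$ for which exactness holds. We first review the related results.

*Local search* Beck and Eldar [5] derive optimality conditions and algorithms for (1) by exchanging one entry of the support. Their analysis uses the curvature of the data term on pairs of coordinates. It concerns feasible points, and so says nothing about infeasible minimizers of a relaxation.

*Exact penalties* The trimmed lasso penalizes the $\ell_1$ distance to the $k$-sparse vectors. Its local minimizers are $k$-sparse once its weight exceeds $\|d\|$ times the largest column norm [2]; see [13] for extensions to stationary points. This weight depends on the data. Moreover, at this weight every least squares fit with exactly $k$ non-zero entries remains a local minimizer [2].

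*Relaxations* For the penalized $\ell_2-\ell_0$ problem, the CEL0 relaxation [12] preserves the global minimizers for every matrix. Both CEL0 and $\gamma Q$ are quadratic envelopes in the sense of Carlsson [7]. He proves exactness for $\gamma>\|A\|^2$ by finding a direction of negative curvature, an idea that we also use. With normalized columns $\|A\|^2\ge\max(1,N/M)$, so this result never applies to $G_Q$. Carlsson, Gerosa and Olsson [8] study recovery with $G_Q$ and propose conditions on pairs of columns for its local minimizers to be $k$-sparse. Corollary 2.3 of their arXiv version asserts this sparsity whenever the columns are normalized, no two are orthogonal, and $N\ge M+k+2$. Example 3 below shows that this assertion does not hold as stated.

*Contributions and outline* Section 2 proves a necessary and sufficient condition for exactness, valid for every matrix (Theorem 1). Section 3 bounds the resulting threshold in closed form. The bound is attained for injective and for restricted-isometric matrices, and below it even the minimum value is lost (Theorem 2). We then compute the threshold for Gaussian matrices (Theorem 3) and obtain the phase transition for $G_Q$ (Corollary 1). Section 4 gives an algorithm which makes any point $k$-sparse without increasing the relaxed cost. Section 5 adds a non-negativity constraint.

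*Notations and Assumption*

- $a_i$ is the $i$-th column of $A$. For $S\subset\{1,\dots,N\}$, $A_S$ and $x_S$ are the restrictions to $S$, and $S^c$ is the complement of $S$.
- $P_H$ is the orthogonal projection onto the range of $A_H$, with $P_\emptyset=0$.
- $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is the coherence of $A$.
- $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}(0)=0$.

As in [4], we assume that $\|a_i\|=1$ for all $i$. Section 2 only uses $a_i\neq0$.

## 2 The exactness threshold

### 2.1 Preliminary results

For a set $H$ with $|H|\le k-1$ we write $T=k-|H|$ and

$$\tau_H(x)=\frac{\|x_{H^c}\|_1}{T},\qquad q_H(x)=\frac{\|x_{H^c}\|_1^2}{2T}-\frac{\|x_{H^c}\|^2}{2},\qquad F_H(x)=\frac12\|Ax-d\|^2+\gamma q_H(x).\tag{4}$$

We call $H$ a *head* of $x$ if $|x_i|\le\tau_H(x)$ for all $i\notin H$. The first lemma restates the formula for $Q$ in [4], equivalently that of the $k$-support norm [3], together with the variational bound of [11]. We prove it in the form that we need.

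**Lemma 1**

1. *$Q\ge0$, and $Q(x)=0$ if $x$ is $k$-sparse.*
2. *If $H$ is a head of $x$, then $Q(x)\le q_H(x)$. Equality holds if also $|x_h|\ge\tau_H(x)$ for all $h\in H$.*
3. *If $\|x\|_0>k$, there is a set $H$ with $|H|\le k-1$ such that*

$$|x_i|<\tau_H(x)\ \ (i\notin H),\qquad |x_h|\ge\tau_H(x)\ \ (h\in H).\tag{5}$$

*Proof* Taking $y=x$ in (2) gives $Q\ge0$. Let $\theta\in[0,1]^N$ be positive on the support of $x$, with $\sum_i\theta_i\le k$. Then $\sum_{i\le k}(y_i^\downarrow)^2\ge\sum_i\theta_iy_i^2$, and maximizing over each $y_i$ gives

$$Q(x)\le\frac12\sum_{x_i\ne0}x_i^2\Big(\frac1{\theta_i}-1\Big).\tag{6}$$

Taking for $\theta$ the indicator vector of the support proves 1.

For 2, let $\tau=\tau_H(x)$. Apply (6) with $\theta=1$ on $H$, $\theta_i=|x_i|/\tau$ on $\operatorname{supp}(x)\setminus H$, and $\theta=0$ elsewhere. This gives $Q(x)\le q_H(x)$. If $|x_h|\ge\tau$ on $H$, take $y=x$ on $H$ and $y=\tau\operatorname{sign}(x)$ on $H^c$. Then

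$$\sum_{i\le k}(y_i^\downarrow)^2\le\|x_H\|^2+T\tau^2=\langle x,y\rangle,$$

and (2) gives $Q(x)\ge q_H(x)$.

For 3, start from $H=\emptyset$. As long as some $i\notin H$ satisfies $|x_i|\ge\tau_H(x)$, add it to $H$. This cannot happen when $T=1$, because at least two non-zero entries lie outside $H$. Each addition replaces $\tau$ by $(T\tau-|x_i|)/(T-1)\le\tau$, so the final set satisfies (5). □

**Lemma 2** *Let $|H|\le k-1$, $x\in\mathbb R^N$, $r=d-Ax$, $\tau=\tau_H(x)$ and*

$$\varphi(v)=\sum_{j\notin H,\ x_j\ne0}\operatorname{sign}(x_j)v_j+\sum_{l\notin H,\ x_l=0}|v_l|.$$

*For all sufficiently small $v$ we have $F_H(x+v)=F_H(x)+D_1(v)+\frac12D_2(v)$, where*

$$\begin{aligned}D_1(v)&=-\langle A^\top r,v\rangle+\gamma\tau\varphi(v)-\gamma\langle x_{H^c},v_{H^c}\rangle,\\ D_2(v)&=\|Av\|^2+\frac\gamma T\varphi(v)^2-\gamma\|v_{H^c}\|^2.\end{aligned}\tag{7}$$

*Proof* For small $v$ we have $\|(x+v)_{H^c}\|_1=T\tau+\varphi(v)$. It remains to expand the squares in (4). □

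### 2.2 Exactness for an arbitrary matrix

A *pattern* is a pair $(S,s)$ with $|S|=k+1$, $s\in\{-1,0,1\}^S$ and $\|s\|_0\ge2$. We attach to it the quadratic form

$$E_s(v)=\sum_{j:\,s_j\ne0}v_j^2-\frac{\langle s,v\rangle^2}{\|s\|_0-1},\qquad v\in\mathbb R^S,\tag{8}$$

and consider the inequality

$$\|A_Sv\|^2\ge\gamma E_s(v)\quad\text{for all }v\in\mathbb R^S.\tag{9}$$

The values $\gamma\ge0$ which satisfy (9) form a closed interval containing $0$. It is bounded, since $E_s$ is positive at any non-zero vector orthogonal to $s$ and supported in $\operatorname{supp}(s)$. We denote this interval by $[0,\lambda(S,s)]$.

**Definition 1** A pattern $(S,s)$ is *realizable* if there exists $r\in\mathbb R^M$ with

$$\operatorname{sign}(A_S^\top r)=s\qquad\text{and}\qquad\|A_S^\top r\|_1>\|A^\top r\|_\infty.\tag{10}$$

The *exactness threshold* of $A$ is

$$\gamma_k(A)=\max\{\lambda(S,s):(S,s)\text{ is realizable}\}.\tag{11}$$

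Realizable patterns exist: take $r$ orthogonal to no column, and $S$ containing an index that maximizes $|\langle a_i,r\rangle|$. For a given pattern, (10) is a linear feasibility problem and (9) is an eigenvalue condition of size $k+1$.

**Theorem 1** *For every $A$, $k$ and $\gamma>0$, the following statements are equivalent.*

- *(a) $\gamma>\gamma_k(A)$.*
- *(b) For every $d$, every local minimizer of $G_{\gamma Q}$ is $k$-sparse.*
- *(c) $G_{\gamma Q}$ is exact.*

*If they fail, then for some $d$ there is a local minimizer with exactly $k+1$ non-zero entries. In particular, $G_Q$ is exact if and only if $\gamma_k(A)<1$.*

*Proof* Clearly (c) implies (b). We divide the rest of the proof into three parts.

**1) (a) implies (b).** Let $x$ be a local minimizer with $\|x\|_0>k$. We show that $\gamma\le\gamma_k(A)$. Take $H$ as in (5), and put $\tau=\tau_H(x)>0$, $r=d-Ax$ and $J_0=\operatorname{supp}(x)\setminus H$. Then $|J_0|\ge T+1$.

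The first inequalities in (5) are strict, so $H$ is a head of every point near $x$. By Lemma 1, $G_{\gamma Q}\le F_H$ near $x$, with equality at $x$. Hence $x$ is a local minimizer of $F_H$. Since $D_1$ and $D_2$ are positively homogeneous of degrees one and two, we have $D_1\ge0$, and $D_2(v)\ge0$ whenever $D_1(v)=0$. Testing $D_1$ on the coordinate vectors and their opposites gives

$$\begin{cases}\langle a_h,r\rangle=0&\text{if }h\in H,\\ \langle a_j,r\rangle=\gamma\operatorname{sign}(x_j)(\tau-|x_j|)&\text{if }j\in J_0,\\ |\langle a_l,r\rangle|\le\gamma\tau&\text{if }x_l=0.\end{cases}\tag{12}$$

We say that there is a *tie* if equality holds in the last line for some $l$. In that case we choose one such $l$ and put $J=J_0\cup\{l\}$. Otherwise we put $J=J_0$. In both cases $|\langle a_j,r\rangle|=\gamma(\tau-|x_j|)>0$ for all $j\in J$.

Let $s=\operatorname{sign}(A^\top r)$. Let $v$ be supported in $H\cup J$, with $s_lv_l\ge0$ in the case of a tie. Then $\varphi(v)=\langle s,v\rangle$ and $D_1(v)=0$, so

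$$\|Av\|^2+\frac\gamma T\langle s,v\rangle^2-\gamma\|v_J\|^2\ge0.\tag{13}$$

The left side is even in $v$, and at most one sign condition was imposed. Therefore (13) holds for all $v$ supported in $H\cup J$.

Choose $J'\subset J$ with $|J'|=T+1$, containing $l$ in the case of a tie, and let $S=H\cup J'$. Then $(S,s_S)$ is a pattern with $\|s_S\|_0=T+1$, and (13) gives $\gamma\le\lambda(S,s_S)$. Since $\sum_{j\in J_0}|x_j|=T\tau$,

$$\|A_S^\top r\|_1=\gamma\sum_{j\in J'}(\tau-|x_j|)=\gamma\tau+\gamma\sum_{j\in J_0\setminus J'}|x_j|.$$

Without a tie, $\|A^\top r\|_\infty<\gamma\tau\le\|A_S^\top r\|_1$. With a tie, $J'$ contains only $T$ elements of $J_0$, so $\|A^\top r\|_\infty=\gamma\tau<\|A_S^\top r\|_1$. The pattern is thus realizable, and $\gamma\le\gamma_k(A)$.

**2) (b) implies (a).** Suppose that $\gamma\le\lambda(S,s)$ for a pattern realized by $r$. Put $J=\operatorname{supp}(s)$ and $H=S\setminus J$, so that $T=|J|-1\ge1$. Let $\tau=\|A_S^\top r\|_1/\gamma$ and define

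$$x_h=2\tau\ \ (h\in H),\qquad x_j=s_j\Big(\tau-\frac{|\langle a_j,r\rangle|}{\gamma}\Big)\ \ (j\in J),\qquad x_{S^c}=0,\qquad d=Ax+r.$$

By (10), $0<|x_j|<\tau$ on $J$, so $\|x\|_0=k+1$. Also $\|x_J\|_1=(T+1)\tau-\tau$, so $\tau_H(x)=\tau$. All the inequalities in (5) hold strictly, and Lemma 1 gives $G_{\gamma Q}=F_H$ near $x$.

The terms of $D_1$ indexed by $S$ cancel. With $\varepsilon=\gamma\tau-\|A^\top r\|_\infty>0$, we obtain

$$D_1(v)=\sum_{l\notin S}\big(\gamma\tau|v_l|-\langle a_l,r\rangle v_l\big)\ge\varepsilon\|v_{S^c}\|_1.$$

Moreover $\varphi(v)=\langle s,v_S\rangle+\|v_{S^c}\|_1$. Hence there is a constant $C$, independent of $v$, such that

$$D_2(v)\ge\|A_Sv_S\|^2-\gamma E_s(v_S)-C\|v\|\,\|v_{S^c}\|_1\ge-C\|v\|\,\|v_{S^c}\|_1,$$

where we used (9). Thus $D_1(v)+\frac12D_2(v)\ge0$ for small $v$. The point $x$ is a local minimizer with $k+1$ non-zero entries, and (b) fails.

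**3) (b) implies (c).** Within a closed orthant, the inequalities (5), all taken in the non-strict sense, define a polyhedron. By Lemma 1, these polyhedra and the $k$-dimensional coordinate subspaces form a finite cover of $\mathbb R^N$. On each of them $G_{\gamma Q}$ is a non-negative quadratic function. By the Frank–Wolfe theorem [10], a quadratic function which is bounded below on a non-empty polyhedron attains its infimum there. So $G_{\gamma Q}$ has a global minimizer.

By (b), all global minimizers of $G_{\gamma Q}$ are $k$-sparse. Since $G_{\gamma Q}\le G_k$, with equality at $k$-sparse points, the two functions have the same minimum and the same global minimizers. The same comparison shows, as in [4, Theorem 2], that a $k$-sparse local minimizer of $G_{\gamma Q}$ is a local minimizer of $G_k$. □

*Remark 1* If $\gamma_k(A)<\gamma<\gamma'$, then $G_{\gamma Q}\le G_{\gamma'Q}$, with equality at $k$-sparse points. Every local minimizer of $G_{\gamma Q}$ is therefore one of $G_{\gamma'Q}$. Lowering the weight towards the threshold can only remove local minimizers.

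## 3 Computing the threshold

### 3.1 A closed form

Let $i\ne j$ lie outside a set $H$, let $\sigma=\pm1$, and write $b_l=a_l-P_Ha_l$. We define

$$\beta(H,i,j,\sigma)=\|b_i\|\,\|b_j\|+\sigma\langle b_i,b_j\rangle,\qquad\beta_k(A)=\max_{|H|=k-1,\ i,\,j,\,\sigma}\beta(H,i,j,\sigma).\tag{14}$$

**Lemma 3** *We have*

$$\beta(H,i,j,\sigma)=\inf\{\|Av\|^2:\operatorname{supp}(v)\subset H\cup\{i,j\},\ 2\sigma v_iv_j=1\}.\tag{15}$$

*Consequently $\beta(H,i,j,\sigma)\le1+\sigma\langle a_i,a_j\rangle$, and $\beta_k(A)$ is non-increasing in $k$, with $\beta_1(A)=1+\mu$.*

*Proof* Minimizing over $v_H$ leaves $v_i^2\|b_i\|^2+v_j^2\|b_j\|^2+\sigma\langle b_i,b_j\rangle$. Under the condition $|v_iv_j|=\frac12$, the infimum of the sum of the first two terms is $\|b_i\|\|b_j\|$. The consequences follow because the right side of (15) cannot increase when $H$ grows. □

**Lemma 4** *For every pattern $(S,s)$ and distinct $i,j\in\operatorname{supp}(s)$,*

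$$\lambda(S,s)\le\beta(S\setminus\{i,j\},i,j,-s_is_j)\le\beta_k(A).$$

*Proof* Write $\langle s,v\rangle$ as a sum of $\|s\|_0-1$ terms, one of which is $s_iv_i+s_jv_j$. The Cauchy–Schwarz inequality gives

$$\frac{\langle s,v\rangle^2}{\|s\|_0-1}\le2s_is_jv_iv_j+\sum_{l:\,s_l\ne0}v_l^2,$$

that is, $E_s(v)\ge-2s_is_jv_iv_j$. Every $v$ allowed in (15) with $H=S\setminus\{i,j\}$ and $\sigma=-s_is_j$ therefore has $E_s(v_S)\ge1$. Hence $\|Av\|^2\ge\lambda(S,s)$. □

**Theorem 2** *For every $A$ and $k$,*

$$\gamma_k(A)\le\beta_k(A)\le1+\mu\le\min(2,\|A\|^2).\tag{16}$$

*Suppose in addition that one of the following conditions holds:*

- *(i) $A$ is injective;*
- *(ii) every $A_S^\top A_S$ with $|S|=k+1$ is invertible, with condition number at most $2$.*

*Then $\gamma_k(A)=\beta_k(A)$, and for every $\gamma<\beta_k(A)$ there exists $d$ with $\min G_{\gamma Q}<\min G_k$. For this $d$, no global minimizer of $G_{\gamma Q}$ is $k$-sparse.*

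*Proof* The first two inequalities in (16) follow from Lemmas 4 and 3. The last holds because $\mu\le1$ and $1+\mu$ is an eigenvalue of a principal submatrix of $A^\top A$.

Assume (i) or (ii), and let $\gamma<\beta_k(A)$. It suffices to construct $d$, since Theorem 1 then gives $\gamma\le\gamma_k(A)$. Let $H,i,j$ attain the maximum in (14). Any $k+1$ columns are independent, so $u_l=b_l/\|b_l\|$ is defined for $l\notin H$. Changing the sign of a column only reflects one coordinate of the problem. We may thus assume that $\langle u_i,u_j\rangle=-c\le0$, and then $\beta_k(A)=(1+c)\|b_i\|\|b_j\|$.

We claim that there is a vector $e$ with

$$P_He=0,\qquad\langle e,u_i\rangle=\langle e,u_j\rangle=1,\qquad|\langle e,u_l\rangle|\le1\quad(l\notin H).\tag{17}$$

Under (i) the $u_l$ are independent, so the inner products can be prescribed freely with $e$ in their span. Under (ii), let $\Gamma$ be the Gram matrix of $b_l,b_m$, for distinct $l,m\notin H$. It is a Schur complement of $A_S^\top A_S$, where $S=H\cup\{l,m\}$. So $\Gamma^{-1}$ is a principal submatrix of $(A_S^\top A_S)^{-1}$, and $\Gamma$ has condition number $\kappa\le2$. Hence

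$$1-\langle u_l,u_m\rangle^2=\frac{\det\Gamma}{\Gamma_{11}\Gamma_{22}}\ge\frac{4\det\Gamma}{(\operatorname{tr}\Gamma)^2}=\frac{4\kappa}{(1+\kappa)^2}\ge\frac89.$$

Thus $|\langle u_l,u_m\rangle|\le\frac13$, and $e=(u_i+u_j)/(1-c)$ satisfies (17).

If $|U|=k$ and $H\not\subset U$, the range of $A_U$ meets the range of $A_H$ in a proper subspace of the latter. We can therefore choose $z$ in the range of $A_H$ and outside the ranges of all these $A_U$. (If $k=1$ there is no such $U$, and $z=0$.) Let $d=Rz+e$. The least squares value on each such $U$ tends to infinity with $R$. On $H\cup\{l\}$ it equals $\frac12(\|e\|^2-\langle e,u_l\rangle^2)$. So for large $R$,

$$\min G_k=\tfrac12(\|e\|^2-1).$$

Take $x$ supported in $H\cup\{i,j\}$, with $x_i=1/(2\|b_i\|)$, $x_j=1/(2\|b_j\|)$, and $x_H$ such that $Ax=Rz+\frac12(u_i+u_j)$. Since $T=1$, $H$ is a head of $x$ and $Q(x)\le x_ix_j$. Therefore

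$$G_{\gamma Q}(x)\le\frac12\Big(\|e\|^2-2+\frac{1-c}2\Big)+\frac{\gamma}{4\|b_i\|\|b_j\|}=\min G_k-\frac{\beta_k(A)-\gamma}{4\|b_i\|\|b_j\|}<\min G_k.\qquad□$$

The bound $1+\mu$ is easy to evaluate. The threshold itself is not, as the next proposition shows.

**Proposition 1** *Given $k$, a rational $\gamma$ and a rational positive definite matrix $A^\top A$ with unit diagonal, it is NP-hard to decide whether $G_{\gamma Q}$ fails to be exact.*

*Proof* Let $B$ be the adjacency matrix of a graph with $n$ vertices, and let $1\le m\le n$ and $\varepsilon=1/(10n)$. Take $k=m+1$ and

$$A^\top A=\begin{pmatrix}1&1/2&\varepsilon\mathbf 1^\top\\ 1/2&1&\varepsilon\mathbf 1^\top\\ \varepsilon\mathbf 1&\varepsilon\mathbf 1&I+\varepsilon B\end{pmatrix}.$$

This matrix is strictly diagonally dominant, so $A$ is injective and $\gamma_k(A)=\beta_k(A)$. By Lemma 3, pairs $\{i,j\}\neq\{1,2\}$ contribute at most $1+\varepsilon$ to (14). The pair $\{1,2\}$, together with a set $H$ of $m$ vertices, contributes $\frac32-2p_H$, where

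$$p_H=\varepsilon^2\,\mathbf 1^\top(I+\varepsilon B_{HH})^{-1}\mathbf 1<0.02.$$

By the Cauchy–Schwarz inequality,

$$p_H\ge\frac{\varepsilon^2m^2}{m+\varepsilon\mathbf 1^\top B_{HH}\mathbf 1}\ge p^*:=\frac{\varepsilon^2m}{1+\varepsilon(m-1)},$$

and $p_H=p^*$ exactly when $H$ is a clique. For $\gamma=\frac32-2p^*$, exactness thus fails if and only if the graph has a clique of size $m$. □

### 3.2 Examples

*Example 1* Both $2\times2$ matrices of [4, Section 3.2] have $\langle a_1,a_2\rangle=9/\sqrt{130}$. Hence both have $\gamma_1(A)=1+9/\sqrt{130}\approx1.79$. The different behaviour of $G_Q$ in those two examples comes from the data alone.

*Example 2* Suppose that $\langle a_i,a_j\rangle=c\in(0,1)$ for all $i\ne j$, so that $A$ is injective. For $|H|=k-1$ we have $\langle b_i,b_j\rangle=c'$ and $\|b_i\|^2=1-c+c'$, where $c'=c(1-c)/(1+(k-2)c)$. Hence

$$\gamma_k(A)=\frac{(1-c)(1+kc)}{1+(k-2)c}.$$

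So $G_Q$ is exact if and only if $c>1/k$. In comparison, the condition of [7] requires $\gamma>1+(N-1)c$.

*Example 3* Let $M=2$, $N=5$, $k=1$ and $a_l=(\cos\frac{l\pi}5,\sin\frac{l\pi}5)^\top$. For a pattern on $S=\{i,j\}$, let $\phi\in\{\frac\pi5,\dots,\frac{4\pi}5\}$ be the angle between $s_ia_i$ and $s_ja_j$. Here $E_s(v)=-2s_is_jv_iv_j$, so $\lambda(S,s)=1-\cos\phi$.

If $\operatorname{sign}(A_S^\top r)=s$, then $\|A_S^\top r\|_1\le2\cos(\phi/2)\|r\|$, with equality for $r=s_ia_i+s_ja_j$. Also $\cos(\pi/10)\|r\|\le\|A^\top r\|_\infty\le\|r\|$. It follows that $\phi=3\pi/5$ is realizable and $\phi=4\pi/5$ is not. Thus

$$1<\gamma_1(A)=1+\cos\frac{2\pi}5<\beta_1(A)=1+\cos\frac\pi5.$$

The realizability condition therefore cannot be dropped from (11). Moreover $G_Q$ has a local minimizer with two non-zero entries for some $d$, although $N=M+k+2$ and no two columns are orthogonal. This is the counterexample announced in the introduction.

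### 3.3 Gaussian matrices

Let $\delta_n$ be the smallest $\delta$ such that the eigenvalues of all $A_S^\top A_S$ with $|S|\le n$ lie in $[1-\delta,1+\delta]$. For $i\ne j$ and $\sigma=\pm1$, put $w=(a_i+\sigma a_j)/\sqrt2$ and form the sum of the $k-1$ smallest numbers $\langle a_h,w\rangle^2$, $h\notin\{i,j\}$. Let $m_k^-$ and $m_k^+$ be the minimum and the maximum of this sum over $(i,j,\sigma)$. The first estimate is deterministic.

**Lemma 5** *If $\delta_{k+1}\le\delta<1$, then*

$$1+\mu-\frac{m_k^+}{(1-\delta)^2}\le\beta_k(A)\le1+\mu-\frac{m_k^-}{1+\delta}.$$

*Proof* Let $|H|=k-1$. Expanding $\|w-P_Hw\|^2$ gives

$$\beta(H,i,j,\sigma)=1+\sigma\langle a_i,a_j\rangle-\|P_Hw\|^2-\tfrac12(\|b_i\|-\|b_j\|)^2.\tag{18}$$

Since $P_H=A_H(A_H^\top A_H)^{-1}A_H^\top$,

$$\frac{\|A_H^\top w\|^2}{1+\delta}\le\|P_Hw\|^2\le\frac{\|A_H^\top w\|^2}{1-\delta}.$$

This proves the upper bound.

For the lower bound, note that $b_i=Av$ for a $k$-sparse $v$ with $v_i=1$. So $\|b_i\|^2\ge1-\delta$ and $\|P_Ha_i\|^2\le\delta$, and likewise for $j$. With $w'=(a_i-\sigma a_j)/\sqrt2$ we get $\|P_Hw'\|^2\le2\delta$ and $\|b_j\|^2-\|b_i\|^2=2\langle P_Hw,P_Hw'\rangle$. Hence

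$$\tfrac12(\|b_i\|-\|b_j\|)^2=\frac{2\langle P_Hw,P_Hw'\rangle^2}{(\|b_i\|+\|b_j\|)^2}\le\frac{\delta}{1-\delta}\|P_Hw\|^2.$$

The two terms subtracted in (18) therefore add up to at most $\|A_H^\top w\|^2/(1-\delta)^2$. Choose $(i,j,\sigma)$ with $\sigma\langle a_i,a_j\rangle=\mu$, and then $H$ minimizing $\|A_H^\top w\|$. □

For the rest of this section, $A$ is a standard Gaussian matrix whose columns have been normalized. The columns are thus independent and uniform on the unit sphere. We let $N\to\infty$, with integers $M$ and $K\ge1$ depending on $N$ and satisfying

$$K=o(N),\qquad K\log N=o(M).\tag{19}$$

We write $L=\sqrt{(\log N)/M}$. Parts 1 and 2 of the next lemma are known; see [6] for the limit law of $\mu$.

**Lemma 6** *Assume (19) and fix $\eta\in(0,1)$. With probability tending to one:*

1. *$\delta_{K+1}\le\eta$;*
2. *$|\mu-2L|\le\eta L$;*
3. *$\big|m_k^\pm-\frac{\pi k^3}{6MN^2}\big|\le\eta\big(L+\frac{k^3}{MN^2}\big)$ for all $1\le k\le K$.*

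*Proof* **1)** Consider an $M\times n$ matrix, $n\le M$, with independent $\mathcal N(0,1/M)$ entries. With probability at least $1-2e^{-Mt^2/2}$, all its singular values are within $\sqrt{n/M}+t$ of $1$ [9, Theorem II.13]. Apply this with a small fixed $t$ to the at most $N^{K+1}$ sets of $K+1$ columns, before normalization. By (19), the total failure probability tends to zero. The column norms obey the same bounds as the singular values, so the claim follows after normalization.

**2)** For a fixed unit vector $u$, the variable $\xi=|\langle a_h,u\rangle|$ has density

$$c_M(1-t^2)^{(M-3)/2}\ \text{ on }[0,1],\qquad c_M\sim\sqrt{2M/\pi}.\tag{20}$$

For fixed $\alpha>0$ this gives $\mathbb P(\xi\ge\alpha L)=N^{-\alpha^2/2+o(1)}$. The upper bound uses $1-t^2\le e^{-t^2}$. The lower bound follows by integrating over $[\alpha L,\alpha L+M^{-1/2}]$, since $L\to0$.

The number of pairs with $|\langle a_i,a_j\rangle|\ge\alpha L$ thus has mean $N^{2-\alpha^2/2+o(1)}$. By rotation invariance the inner products are pairwise independent, so the variance is at most the mean. We conclude by Markov's inequality for $\alpha=2+\eta$ and by Chebyshev's inequality for $\alpha=2-\eta$.

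**3)** Fix $(i,j,\sigma)$ and condition on $a_i,a_j$. The $N-2$ variables $|\langle a_h,w\rangle|/\|w\|$ are independent with density (20). Let $\xi_{(1)}\le\xi_{(2)}\le\cdots$ be their ordered values. Fix $\nu\in(0,1)$ and put

$$\Delta=\frac1N\sqrt{\frac{\pi}{2M}},\qquad n_0=\lceil\sqrt N\rceil,\qquad n_1=\max(K,n_0).$$

Since $n_1\Delta=o(M^{-1/2})$, the density is $(1+o(1))/(N\Delta)$ uniformly on $[0,2n_1\Delta]$. For $n_0\le n\le n_1$, the number of variables below $(1\pm\nu)n\Delta$ is therefore binomial with mean $(1\pm\nu+o(1))n$. Chernoff's inequality gives, for some $c_\nu>0$ and all large $N$,

$$\mathbb P\big(|\xi_{(n)}-n\Delta|>\nu n\Delta\big)\le2e^{-c_\nu\sqrt N}.$$

There are $O(N^3)$ choices of $(i,j,\sigma,n)$, so with probability tending to one none of these events occurs. In that case we also have $\xi_{(n)}\le2n_0\Delta$ for $n<n_0$. Hence, for large $N$ and all $k\le K$,

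$$\sum_{n=1}^{k-1}\xi_{(n)}^2=(1+O(\nu))\frac{\Delta^2k^3}{3}+O(n_0^3\Delta^2),$$

with absolute implied constants. Now $\Delta^2/3=\pi/(6MN^2)$ and $n_0^3\Delta^2=O(M^{-1}N^{-1/2})=o(L)$. Finally, $|\|w\|^2-1|\le\mu$, which tends to zero by part 2. A small enough $\nu$ gives the claim. □

**Theorem 3** *Assume (19) and fix $\varepsilon>0$. With probability tending to one, simultaneously for all $1\le k\le K$, condition (ii) of Theorem 2 holds and*

$$\left|\gamma_k(A)-\left(1+2\sqrt{\frac{\log N}{M}}-\frac{\pi k^3}{6MN^2}\right)\right|\le\varepsilon\left(\sqrt{\frac{\log N}M}+\frac{k^3}{MN^2}\right).\tag{21}$$

*Proof* Apply Lemma 6 with $\eta\le\frac13$. The condition numbers in (ii) are at most $(1+\eta)/(1-\eta)\le2$, so $\gamma_k(A)=\beta_k(A)$ for all $k\le K$. Insert parts 2 and 3 of Lemma 6 into Lemma 5, with $\delta=\eta$. This gives (21) with $\varepsilon$ replaced by an absolute multiple of $\eta$, and $\eta$ is arbitrary. □

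**Corollary 1** *Suppose that $N^4\log^7N=o(M^5)$ and $M\log N=o(N^2)$, as is the case when $M$ is proportional to $N$. Let*

$$k_c=\Big(\frac{12}{\pi}\Big)^{1/3}N^{2/3}(M\log N)^{1/6}$$

*and fix $\varepsilon\in(0,1)$. With probability tending to one, both of the following statements hold.*

1. *For every $k$ with $(1+\varepsilon)k_c\le k<N$, the relaxation $G_Q$ is exact.*
2. *For every $k$ with $1\le k\le(1-\varepsilon)k_c$, there exists $d$ with $\min G_Q<\min G_k$.*

*Proof* The hypotheses give (19) for $K=\lceil2k_c\rceil$, and $\pi k_c^3/(6MN^2)=2L$. By Theorem 3,

$$\gamma_k(A)=\beta_k(A)=1+2L\big(1-(k/k_c)^3+o(1)\big)$$

in probability, uniformly for $k\le K$. For $k\le(1-\varepsilon)k_c$ this exceeds $1$, and Theorem 2 gives statement 2. For $k_1=\lceil(1+\varepsilon)k_c\rceil$ it is smaller than $1$. By (16) and Lemma 3, $\gamma_k(A)\le\beta_k(A)\le\beta_{k_1}(A)<1$ for all $k\ge k_1$. Theorem 1 then gives statement 1. □

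When $M$ is proportional to $N$, $k_c$ has order $N^{5/6}(\log N)^{1/6}$. If $k$ is also proportional to $N$, the relaxation of [4] is therefore exact, for all data at once, with probability tending to one.

## 4 An algorithm to restore sparsity

Descent methods may stop at a critical point which is neither a local minimizer nor $k$-sparse. The fail-safe of [4] then keeps the $k$ largest entries and refits them, without a guarantee on the cost. The following procedure has such a guarantee. It follows concave directions up to a boundary, in the spirit of pipage rounding [1] and of the coordinate moves of [12].

**Algorithm 1** Given $x$ with $\|x\|_0>k$, take $H$ as in (5). While $\|x\|_0>k$, repeat the following steps.

1. Put $T=k-|H|$ and $J=\operatorname{supp}(x)\setminus H$. Choose $J'\subset J$ with $|J'|=T+1$. Let $S=H\cup J'$, with $s=\operatorname{sign}(x)$ on $J'$ and $s=0$ on $H$.
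2. Find $v$ supported in $S$ with $\|Av\|^2<\gamma E_s(v_S)$. This is a symmetric eigenvalue problem of size $k+1$.
3. Let $I$ be the interval of all $t$ such that
$$0\le|x_j|+t\operatorname{sign}(x_j)v_j\le\tau_H(x)+t\langle s,v_S\rangle/T\qquad\text{for all }j\in J.$$
Replace $x$ by $x+tv$, where $t$ is an endpoint of $I$ with the smaller value of $F_H(x+tv)$.
4. If $\|x\|_0>k$ and $|x_j|=\tau_H(x)$ for some $j\notin H$, add one such $j$ to $H$.

**Theorem 4** *Let $\gamma>\beta_k(A)$. Started at $x^0$, Algorithm 1 stops after at most $N$ iterations at a $k$-sparse point $\tilde x$ with $G_k(\tilde x)\le G_{\gamma Q}(x^0)$.*

*Proof* Initially $H$ is a head of $x$ and $F_H(x)=G_{\gamma Q}(x^0)$. We show that $H$ remains a head and that $F_H(x)$ never increases.

Step 1 is possible because $\|x\|_0>k$, and step 2 is possible by Lemma 4. For $t\in I$, the set $H$ is a head of $x+tv$. On $I$, the function $t\mapsto F_H(x+tv)$ is therefore non-negative. It is quadratic there, with leading coefficient $\frac12(\|Av\|^2-\gamma E_s(v_S))<0$. So $I$ is a compact interval containing $0$, and step 3 does not increase $F_H$.

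If step 4 adds an index, then $T\ge2$, as in the proof of Lemma 1. The addition changes neither $\tau_H(x)$ nor $q_H(x)$.

At an endpoint of $I$ one of the defining inequalities is an equality. Unless the algorithm stops, an element of $J$ therefore becomes zero or an element of $J$ joins $H$. No index ever enters $J$, so there are at most $N$ iterations. At the end $q_H(\tilde x)\ge0$, and $G_k(\tilde x)\le F_H(\tilde x)\le G_{\gamma Q}(x^0)$. □

## 5 Application to single-molecule localization microscopy

In the application of [4], $x$ is a vector of non-negative intensities, and the columns of $A$ are sampled translates of a point spread function. We define *exactness on $\mathbb R^N_{\ge0}$* as before, with both functionals restricted to this orthant.

Let $\gamma_k^+(A)$ be the maximum of $\lambda(S,s)$ over the patterns with $s\in\{0,1\}^S$ for which some $r$ satisfies

$$\operatorname{sign}(A_S^\top r)=s,\qquad\|A_S^\top r\|_1>\max_{1\le l\le N}\langle a_l,r\rangle.$$

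We set $\gamma_k^+(A)=0$ if there is no such pattern.

**Theorem 5** *$G_{\gamma Q}$ is exact on $\mathbb R^N_{\ge0}$ if and only if $\gamma>\gamma_k^+(A)$. Moreover*

$$\gamma_k^+(A)\le1-\min_{i\ne j}\langle a_i,a_j\rangle.$$

*In particular, if all $\langle a_i,a_j\rangle$ are positive, then $G_Q$ is exact on $\mathbb R^N_{\ge0}$ for every $k$.*

*Proof* We go through the three parts of the proof of Theorem 1. The feasible small perturbations of $x\ge0$ are those with $v_l\ge0$ wherever $x_l=0$.

In part 1, the first two lines of (12) are unchanged and the third becomes $\langle a_l,r\rangle\le\gamma\tau$. A tie now means $\langle a_l,r\rangle=\gamma\tau$. Thus $s=1$ on $J$, and the perturbations used to obtain (13) are feasible. The remaining argument applies with $\max_l\langle a_l,r\rangle$ in place of $\|A^\top r\|_\infty$.

In part 2, the constructed point is non-negative because $s\ge0$. The bound $D_1(v)\ge\varepsilon\|v_{S^c}\|_1$ holds for feasible $v$, with $\varepsilon=\gamma\tau-\max_l\langle a_l,r\rangle>0$. In part 3, we intersect the polyhedra with the orthant.

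Finally, for $s\in\{0,1\}^S$ and distinct $i,j\in\operatorname{supp}(s)$, Lemmas 4 and 3 give $\lambda(S,s)\le1-\langle a_i,a_j\rangle$. □

An untruncated Gaussian point spread function gives positive inner products, so $G_Q$ is exact on $\mathbb R^N_{\ge0}$ for this model. If the point spread function is only non-negative, every $\gamma>1$ gives exactness. This is consistent with the observation in [4] that the fail-safe was never needed. It does not prove that observation, since those experiments impose non-negativity through a penalty and compute critical points.

## 6 Conclusion

The sparsity hypothesis in [4, Theorem 2] can be removed for all data precisely when $\gamma_k(A)<1$. For any matrix with normalized columns it can be removed after multiplying $Q$ by a weight larger than $\gamma_k(A)$, a number which is at most $1+\mu$. For Gaussian matrices in the range of Corollary 1, the unweighted relaxation passes from inexact to exact at the sparsity level $k_c$. For the non-negative microscopy model with a Gaussian point spread function, it is exact at every level.

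Two questions are left open. For matrices that satisfy neither condition of Theorem 2, we have not determined the smallest weight that preserves the global minimizers alone. The Gaussian results are asymptotic, and we have not determined the width of the transition.
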